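\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mybox}[1]{\begin{center}\fbox{\parbox{0.94\textwidth}{#1}}\end{center}}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\KL}{KL}

\title{Diversity-Preserving $K$--Armed Bandits with Hidden Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In diversity-preserving bandits, the learner picks a distribution over $K$ arms in a prescribed set, and an arm is drawn from it. Hadiji et al.\ (2024) used the identity of this arm to beat the linear-bandit rates: they obtained a bounded regret on polytopes and a $\ln^2T$ regret on balls. We determine how much of this survives when the arm is hidden and only the payoff is seen. For Gaussian payoffs, or any known sub-Gaussian additive noise, the regret on a polytope remains bounded when the subset sums of the optimal distribution are distinct. If they are $\eta$ apart and the gap is $\Delta$, the regret is at most of order $(K/\Delta)\bigl(K\ln(K/\Delta)+\ln(1/\eta)\bigr)$. We construct polytopes on which this cannot be improved by more than a constant factor. On balls, the regret is of order $\ln T$, but for typical problems the best leading constant is $\exp(\Theta(K\ln K))$.
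\end{abstract}

\section{Introduction}

A platform that commits to displaying diverse content may only set the proportions in which items are shown, and leave the individual draws to another party. It then collects a payoff at each display, but it need not be told which item was shown, for instance because this would reveal something about the user. This article quantifies what that piece of information is worth.

\paragraph{The setting of Celis et al.\ (2019) and Hadiji et al.\ (2024).}
At each round, the learner selects a distribution $p_t$ in a known set $\cP$, an arm $A_t$ is drawn from $p_t$, and this arm produces a payoff $Y_t$. The expected payoff is linear in $p_t$, so one may ignore $A_t$ and run a linear-bandit algorithm. Hadiji et al.\ (2024) showed that a UCB strategy using $A_t$ does much better. On polytopes, its regret is bounded, rather than logarithmic, when the optimal distributions have full support. On balls, its regret is $O(\ln^2T)$ rather than of order $\sqrt T$.

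The linear reduction discards two things, however: the arm, and the shape of the law of $Y_t$. This law is a mixture whose weights are known to the learner. Remark~1 of Hadiji et al.\ (2024) notes that the mixture carries less information than the pair $(A_t,Y_t)$. We study the regret that can be achieved with it.

\paragraph{Overview of our results.}
When the noise law is known, observing the arm is generically unnecessary for both rates. We prove upper and lower bounds on the constants that must then be paid. Learning a mixture with $K$ components may take $K^{\Theta(K)}$ samples. On a ball, the regret is proportional to this number. On a polytope, it is only proportional to its logarithm.

\subsection{The diversity-preserving setting with hidden arms}

A distribution with mean $m$ is $\sigma^2$--sub-Gaussian if $\E\,e^{\lambda(X-m)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. A \emph{model} $\cD$ is a set of $1$--sub-Gaussian distributions with means in $[0,1]$. A \emph{problem} is a vector $\nu=(\nu_1,\dots,\nu_K)\in\cD^K$, where $K\ge2$, and $\mu$ is its vector of means. For a distribution $p$ over $[K]=\{1,\dots,K\}$, we write $p\cdot\nu=\sum_ap_a\nu_a$. By Hoeffding's lemma, this mixture is $5/4$--sub-Gaussian. The norm $\|\cdot\|$ is Euclidean, $\one$ is the all-ones vector, and $c,C$ denote positive universal constants whose values may change from line to line.

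\mybox{\textsc{Box A: Diversity-preserving bandits with hidden arms}\\[3pt]
\textbf{Known:} the model $\cD$ and a closed convex set $\cP$ of distributions over $[K]$.\\
\textbf{Unknown:} the problem $\nu\in\cD^K$.\\[3pt]
\textbf{For} $t=1,2,\dots$\\
\hspace*{1em}1. The learner picks $p_t\in\cP$.\\
\hspace*{1em}2. An arm $A_t\sim p_t$ and a payoff $Y_t\sim\nu_{A_t}$ are drawn.\\
\hspace*{1em}3. The learner observes $Y_t$, but not $A_t$.\\[3pt]
\textbf{Aim:} minimize the regret $R_T=R_T(\nu)=T\max_{p\in\cP}\ip p\mu-\E\sum_{t\le T}\ip{p_t}\mu$.}

We call the (possibly randomized) strategies for this protocol \emph{blind}. The set of maximizers of $\ip\cdot\mu$ over $\cP$ is denoted by $\Opt(\nu)$. When $\cP$ is a polytope, we assume that it has at least two vertices and write $\Ext(\cP)$ for their set. We then consider problems with a unique optimal distribution $p^\star$, as in the characterization by Hadiji et al.\ (2024). Their \emph{gap} is
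\[
\Delta=\min\bigl\{\ip{p^\star-q}\mu:\ q\in\Ext(\cP),\ q\ne p^\star\bigr\}\in(0,1].
\]

\begin{example}[Location models]
Let $\xi$ be a centered $1$--sub-Gaussian variable with a known law. The associated \emph{location model} consists of the laws of $x+\xi$, for $x\in[0,1]$. The \emph{Gaussian model} is the case $\xi\sim\mathcal N(0,1)$. In these models we identify a problem with $\mu\in[0,1]^K$.
\end{example}

\begin{example}[Minimal probabilities]\label{ex:floor}
The main example of Celis et al.\ (2019) is the polytope $\{p:\ p_a\ge\ell\text{ for all }a\}$, where $0<\ell<1/K$.
\end{example}

A blind learner who keeps playing $p$ can only recognize the components of the mixture by their weights. The full-support condition of Hadiji et al.\ (2024) is therefore replaced by the following one, where $p(A)=\sum_{a\in A}p_a$.

\begin{definition}
A distribution $p$ is \emph{$\eta$--dissociated} if $|p(A)-p(B)|\ge\eta$ for all distinct $A,B\subseteq[K]$. It is \emph{dissociated} if this holds for some $\eta>0$.
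\end{definition}

Dissociated distributions have full support, and all distributions outside finitely many hyperplanes are dissociated. By the pigeonhole principle, $\eta\le1/(2^K-1)$.

\subsection{Overview of our results and comparison to Hadiji et al.\ (2024)}

\paragraph{Upper bounds for polytopes: Section~\ref{sec:ub} and Appendix~\ref{app:ub}.}
We give a blind strategy for any model. Its regret is logarithmic in the inverse distance between $p^\star\cdot\nu$ and the nearest misleading mixture (Theorem~\ref{th:general}). In location models, this gives the bound stated in the abstract (Theorem~\ref{th:location}). Unlike the closed-form bounds of Hadiji et al.\ (2024), it does not involve the number of vertices.

\paragraph{Lower bounds for polytopes: Section~\ref{sec:lb} and Appendices~\ref{app:lb}--\ref{app:char}.}
Our main result, Theorem~\ref{th:lb}, shows that this bound is optimal simultaneously in $K$, $\Delta$ and $\eta$. On the polytopes constructed, a learner who sees the arms suffers only $O((\ln K)/\Delta)$. We also describe when a bounded regret is possible. In Example~\ref{ex:floor}, the answer depends on whether $1/\ell$ is an integer between $K+1$ and $2K-2$.

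\paragraph{Upper and lower bounds for balls: Section~\ref{sec:ball} and Appendices~\ref{app:ballub}--\ref{app:balllb}.}
In location models, a blind strategy achieves $O(\ln T)$ at every problem (Theorem~\ref{th:ballub}), below the $\ln^2T$ bound known for UCB with observed arms. But in the Gaussian model, no blind strategy beats $\sqrt T$ locally uniformly before round $((K-4)!)^2$, and its constant in front of $\ln T$ is factorial in $K$ at almost every problem (Theorem~\ref{th:balllb}).

\subsection{Literature review}

\paragraph{Mediator feedback and noncompliance.}
With observed arms, the setting is a case of mediator feedback (Metelli et al., 2021; Eldowa et al., 2024). Drazkowski et al.\ (2027) recently combined a constant regret under a full-support optimum with adversarial guarantees. These analyses all use $A_t$. The closest protocol to ours is the latent noncompliance of Stirn and Jebara (2018). Their payoffs are Bernoulli, their mixing weights are unknown, and their study of the latent case is empirical. We know of no earlier regret guarantee for hidden arms that improves on the linear reduction.

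\paragraph{Bounded regret in structured bandits.}
The lower bound of Graves and Lai (1997) suggests that the regret can be bounded when the optimal action rules out all confusing problems by itself; see also Lattimore and Munos (2014) and Jun and Zhang (2020). Our qualitative Proposition~\ref{prop:twins} is an instance of this principle. The principle does not give the size of the bounded regret, since the Graves--Lai bound is then zero. The lower bounds for balls use a mechanism known from linear bandits and adaptive control (Rusmevichientong and Tsitsiklis, 2010; Simchowitz and Foster, 2020): information in a direction that the optimal action does not reveal must be paid for in regret.

\paragraph{Finite mixtures.}
Identifiability of finite Gaussian mixtures is due to Teicher (1963), and optimal estimation rates to Heinrich and Kahn (2018) and Wu and Yang (2020). We borrow two tools from the last article: Newton interpolation, to compare distributions through their moments (adapted in Lemma~\ref{lem:interp}), and a Hermite expansion of the $\chi^2$ divergence (Lemma~\ref{lem:hermite}). Penalized minimum-distance estimation, used in Box~C, goes back to Chen and Kalbfleisch (1996).

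\section{A blind strategy with bounded regret}\label{sec:ub}

Let $W$ be the $1$--Wasserstein distance on the line, which equals the $L^1$ distance between cumulative distribution functions. For a vertex $p$ and a distribution $G$ on $\mathbb R$, let
\[
\operatorname{sep}(p,G)=\inf\bigl\{W(G,\,p\cdot\nu'):\ \nu'\in\cD^K,\ p\notin\Opt(\nu')\bigr\},
\qquad
\rho=\min\bigl\{1,\ \operatorname{sep}(p^\star,\,p^\star\cdot\nu)\bigr\},
\]
with $\inf\varnothing=+\infty$. The strategy of Box~B finds a candidate vertex by the usual phased elimination for linear bandits (Lattimore and Szepesv\'ari, 2020, Chapter~22). It then plays the candidate for as long as the payoffs of that vertex alone certify its optimality.

By the Kiefer--Wolfowitz theorem (ibid., Theorem~21.1), any set $V$ of vertices carries a probability $\pi$, supported by at most $K^2$ points, such that $\Sigma_\pi=\sum_q\pi(q)qq^\top$ is invertible on the span of $V$ and $q^\top\Sigma_\pi^{-1}q\le K$ for all $q\in V$. We call $\pi$ an optimal design on $V$.

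\mybox{\textsc{Box B: Eliminate, then monitor}\\[3pt]
\textbf{For} stages $j=1,2,\dots$, discard past data and set $L=L_j=2^{j+4}K$, \ $H=2^L$, \ $V=\Ext(\cP)$.\\[3pt]
\textbf{1. Elimination.} For phases $k=1,2,\dots$, while $|V|\ge2$: take an optimal design $\pi$ on $V$ and play each $q\in V$ exactly $\lceil40KL4^k\pi(q)\rceil$ times. Compute a least-squares estimate $\widehat\mu$ from this phase, and remove from $V$ every $q$ with $\ip q{\widehat\mu}<\max_{q'\in V}\ip{q'}{\widehat\mu}-2^{1-k}$. If elimination is not over after $H$ rounds, end the stage.\\[3pt]
\textbf{2. Monitoring.} Let $p$ be the remaining vertex. For $n=H,2H,4H,\dots$: play $p$ for a block of $n$ rounds, and let $\widehat G$ be the empirical law of these $n$ payoffs. If $\operatorname{sep}(p,\widehat G)\le n^{-1/4}$, end the stage.}

\begin{theorem}\label{th:general}
For any polytope, any model, and any problem with a unique optimal distribution, the strategy of Box~B satisfies, with the convention $\ln(1/0)=+\infty$,
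\[
\forall T\ge1,\qquad R_T\le C\,\frac K\Delta\left(K+\min\Bigl\{\ln T,\ \ln\frac1{\Delta\rho}\Bigr\}\right).
\]
\end{theorem}

\begin{theorem}\label{th:location}
If, in addition, $\cD$ is a location model and $p^\star$ is $\eta$--dissociated, then
\[
\forall T\ge1,\qquad R_T\le C\,\frac K\Delta\left(K+\min\Bigl\{\ln T,\ K\ln\frac K\Delta+\ln\frac1\eta\Bigr\}\right).
\]
\end{theorem}

\paragraph{Scope of Theorem~\ref{th:location}.}
The strategy knows neither $\Delta$ nor $\eta$. The means may be arbitrarily close to each other, or equal, and nothing is required of the suboptimal vertices. When $\eta=e^{-O(K)}$, the regret over an infinite horizon is $O\bigl((K^2/\Delta)\ln(K/\Delta)\bigr)$.

\paragraph{Idea of the proofs.}
Monitoring only succeeds with blocks whose length is polynomial in $1/\rho$, and $\rho$ may be exponentially small. Such long blocks are harmless provided that the candidate is wrong with probability at most $1/H$. Elimination reaches this confidence at a cost proportional to $\ln H$.

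\section{Lower bounds / Optimality for polytopes}\label{sec:lb}

\subsection{A matching regret lower bound}

\begin{theorem}\label{th:lb}
Let $K\ge32$, $0<\Delta\le10^{-6}$ and $0<\eta\le e^{-10K}$. There exist
\begin{itemize}
\item a polytope with fewer than $K$ vertices, all of them $\eta$--dissociated and with components in $[1/(3K),\,2/K]$,
\item a family of fewer than $K$ problems in the Gaussian model, each with a unique optimal distribution and with gap $\Delta$,
\end{itemize}
such that for every blind strategy and every $T\ge(K/\Delta)^4$, some problem of the family satisfies
\[
R_T\ge c\,\frac K\Delta\,\min\Bigl\{\ln T,\ K\ln\frac K\Delta+\ln\frac1\eta\Bigr\}.
\]
\end{theorem}

The strategy may know $T$ and the family. Theorems~\ref{th:location} and~\ref{th:lb} thus match up to a universal factor for all $T\ge\max\{e^K,(K/\Delta)^4\}$, and in the limit $T\to\infty$. The restriction on $\eta$ is mild, since $\ln(1/\eta)$ is always at least of order $K$.

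The construction has three layers. Hadamard vectors give $\Omega(K)$ alternatives to a reference problem, each visible from a single vertex; at all other vertices, the two mixtures coincide. A small perturbation of the weights then makes the vertices dissociated, which breaks these coincidences. Finally, we move the means of about half of the arms slightly, so as to restore the equality of the first $\lfloor K/2\rfloor$ moments at all those vertices at once.

\begin{remark}[The same problems with observed arms]
In this family, suboptimal vertices have gaps $\Delta$ or $2\Delta$. A learner who sees $A_t$ may estimate $\ip q\mu$ by $q_{A_t}Y_t/p_{t,A_t}$, which is conditionally unbiased and $C$--sub-Gaussian. Playing the vertex with the best cumulative estimate gives
$R_T\le2\Delta\sum_{t\ge0}\min\{1,Ke^{-ct\Delta^2}\}\le C(\ln K)/\Delta$.
Hiding the arms therefore multiplies the regret by at least $cK^2\ln(K/\Delta)/\ln K$.
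\end{remark}

\subsection{Characterization of bounded regret}

Let $\nu$ have a unique optimal distribution $p^\star$. We call $\nu'\in\cD^K$ a \emph{twin} of $\nu$ if $p^\star\cdot\nu'=p^\star\cdot\nu$. As in Hadiji et al.\ (2024), a strategy is uniformly fast convergent (UFC) if $R_T=o(T^\alpha)$ for all $\alpha>0$ and all problems. We say that $\nu$ \emph{forces a logarithmic regret} if $\liminf R_T(\nu)/\ln T>0$ for every blind UFC strategy.

\begin{proposition}\label{prop:twins}
Let $\cP$ be a polytope.
\begin{enumerate}
\item[(a)] If $\cD$ is compact for $W$ and $p^\star$ is the unique optimal distribution of every twin of $\nu$, then the strategy of Box~B has a bounded regret on $\nu$.
\item[(b)] If $p^\star$ is suboptimal for a twin $\nu'$ with $\max_a\KL(\nu_a,\nu'_a)<\infty$, then $\nu$ forces a logarithmic regret.
\end{enumerate}
In the Gaussian model, Lebesgue-almost every $\mu$ satisfies the assumption of (a) or that of (b).
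\end{proposition}

\begin{corollary}\label{cor}
The following holds for problems with a unique optimal distribution in a polytope.
\begin{enumerate}
\item[(i)] For Gaussian arms with unknown, possibly different, variances in $[\sigma_0^2,1]$, where $\sigma_0>0$, the regret of Box~B is bounded whenever $p^\star$ is dissociated.
\item[(ii)] Consider Example~\ref{ex:floor} in the Gaussian model. If $1/\ell\notin\{K+1,\dots,2K-2\}$, the regret of Box~B is bounded on all these problems. Otherwise, $\mu=(1,0,\dots,0)$ forces a logarithmic regret.
\item[(iii)] In the Bernoulli model, all these problems with $\mu\in(0,1)^K$ force a logarithmic regret.
\end{enumerate}
\end{corollary}

Item (iii) shows that some assumption on the model is needed in order to do without the arms.

\section{The case of a diversity-preserving ball}\label{sec:ball}

We now take the set studied in Section~4 of Hadiji et al.\ (2024),
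\[
\cP_r=\bigl\{p:\ \ip p\one=1,\ \|p-\one/K\|\le r\bigr\},\qquad 0<r<1/\sqrt{K(K-1)}.
\]
All components of its elements are at least some $p_{\min}>0$. Let $\Pi$ be the orthogonal projection onto $\one^\perp$. For a nonconstant $\mu$, let $s=\|\Pi\mu\|$, and let $g$ be the smallest nonzero value of $|\mu_a-\mu_b|$, so that $s\ge g/\sqrt2$. The optimal distribution is $p_\star(\mu)=\one/K+r\,\Pi\mu/s$. For a constant $\mu$, the regret is zero and we set $p_\star(\mu)=\one/K$.

\paragraph{The strategy.}
Consider a location model, and let $\varphi$ be the characteristic function of $\xi$. As $\xi$ has variance at most $1$, we have $|\varphi(u)|\ge1-u^2/2\ge1/2$ for $|u|\le1$. For $v\in[0,1]^K$ and $0\le j<2K$, define
\begin{equation}\label{eq:moments}
z(x)=e^{\mathrm ix/(2K)},\qquad m_j(p,v)=\sum_ap_a\,z(v_a)^j.
\end{equation}
If $Y\sim p\cdot\nu$, then $z(Y)^j/\varphi(j/(2K))$ has modulus at most $2$ and expectation $m_j(p,\mu)$. The strategy of Box~C uses these moments to estimate the \emph{set} of values of the means accurately. It assigns the values to the arms by playing, logarithmically often, the probes $\pi^a=(1-r)\one/K+re_a\in\cP_r$, where $(e_a)$ is the canonical basis. We write $\#v$ for the number of distinct components of $v$.

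\mybox{\textsc{Box C: Estimate the values, then assign them}\\[3pt]
Set $\widehat\mu_0=0$. \textbf{For} epochs $k=1,2,\dots$, with $n=2^k$:\\[3pt]
\textbf{1.} Play $p=p_\star(\widehat\mu_{k-1})$ for $n$ rounds. Let $\widehat m_j$ be the average of $z(Y_t)^j/\varphi(j/(2K))$ over these rounds.\\[2pt]
\textbf{2.} Let $\widehat v$ minimize $\max_{j<2K}|\widehat m_j-m_j(p,v)|+n^{-1/4}\,\#v$ over $v\in[0,1]^K$. Let $S$ be the set of its components and $\widehat g$ the smallest spacing in $S$, with $\widehat g=1$ if $|S|=1$.\\[2pt]
\textbf{3.} Let $M_k=\min\{k^2,\lceil720k/(r\widehat g)^2\rceil\}$. Play each probe until it has been played at least $M_k$ times since the start. Let $\overline Y_a$ be the average of the first $M_k$ payoffs of probe $\pi^a$.\\[2pt]
\textbf{4.} For each $a$, let $\widehat\mu_{k,a}$ be a point of $S$ closest to $\widetilde\mu_a=\frac1r\bigl(\overline Y_a-\frac{1-r}K\sum_b\overline Y_b\bigr)$.}

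The objective in Step~2 is lower semicontinuous on a compact set, so a minimizer exists; we fix a measurable choice.

\begin{theorem}\label{th:ballub}
In any location model, for every nonconstant $\mu\in[0,1]^K$, the strategy of Box~C satisfies
\[
\limsup_{T\to\infty}\frac{R_T}{\ln T}\le\frac{(K/g)^{CK}}{(r\,p_{\min})^2}.
\]
\end{theorem}

\begin{theorem}\label{th:balllb}
Consider the Gaussian model, $K\ge4$, $r=1/(2K)$, and any blind strategy.
\begin{enumerate}
\item[(a)] For every nonconstant $\mu\in[1/4,3/4]^K$ and every $T\le((K-4)!)^2$, there exists a problem $\mu'$ with $\|\mu'-\mu\|\le T^{-1/4}$ such that
$\max\{R_T(\mu),R_T(\mu')\}\ge c\,s\sqrt T/K^2$.
\item[(b)] For Lebesgue-almost every $\mu\in[0,1]^K$,
\[
\limsup_{T\to\infty}\frac{R_T(\mu)}{\ln T}\ge c\,s\,\frac{(K-4)!}{K^2}.
\]
\end{enumerate}
\end{theorem}

For $r=1/(2K)$, we may take $p_{\min}=1/(2K)$. By a union bound, $g\ge K^{-3}$ on a subset of $[0,1]^K$ of measure at least $1-1/K$. On this subset, both bounds on the leading constant are $\exp(\Theta(K\ln K))$ as $K$ grows.

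\begin{remark}[The same ball with observed arms]
A learner who sees $A_t$ estimates $\mu$ by importance weighting, with mean squared error at most $4K^2/t$. By~\eqref{eq:geom} below, playing greedily then gives $R_T\le1+4K(1+\ln T)/s$. This is the follow-the-leader argument of Huang et al.\ (2017).
\end{remark}

\section{Conclusion and limitations}

With a known noise law, the improvements of Hadiji et al.\ (2024) over the linear-bandit rates generically do not require observing the arms. Hiding the arms costs a polynomial factor on polytopes and a factorial one on balls.

Our results assume bounded means and, on polytopes, a unique optimal distribution. The strategies are not computationally efficient, and their numerical constants are large. Theorem~\ref{th:lb} concerns worst-case polytopes; we do not know the exact size of the bounded regret in Example~\ref{ex:floor}, nor with unknown variances. On balls, the bounds match only up to a constant in the exponent.

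\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item L.~E. Celis, S. Kapoor, F. Salehi, N. Vishnoi (2019). Controlling polarization in personalization: an algorithmic framework. \emph{FAT*}.
\item J. Chen, J.~D. Kalbfleisch (1996). Penalized minimum-distance estimates in finite mixture models. \emph{Canadian Journal of Statistics}.
\item H. Drazkowski, W.-C. Lee, F. Orabona, Y. Seldin (2027). Best-of-both-worlds causal bandits with mediator feedback. arXiv:2612.48989.
\item K. Eldowa, N. Cesa-Bianchi, A.~M. Metelli, M. Restelli (2024). Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282.
\item T.~L. Graves, T.~L. Lai (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM Journal on Control and Optimization}.
\item H. Hadiji, S. Gerchinovitz, J.-M. Loubes, G. Stoltz (2024). Diversity-preserving $K$--armed bandits, revisited. \emph{TMLR}. arXiv:2010.01874.
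\item P. Heinrich, J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics}.
\item R. Huang, T. Lattimore, A. Gy\"orgy, C. Szepesv\'ari (2017). Following the leader and fast rates in linear prediction: curved constraint sets and other regularities. arXiv:1702.03040.
\item K.-S. Jun, C. Zhang (2020). Crush optimism with pessimism: structured bandits beyond asymptotic optimality. \emph{NeurIPS}.
\item T. Lattimore, R. Munos (2014). Bounded regret for finite-armed structured bandits. \emph{NeurIPS}.
\item T. Lattimore, C. Szepesv\'ari (2020). \emph{Bandit Algorithms}. Cambridge University Press.
\item A.~M. Metelli, M. Papini, P. D'Oro, M. Restelli (2021). Policy optimization as online learning with mediator feedback. \emph{AAAI}.
\item P. Rusmevichientong, J.~N. Tsitsiklis (2010). Linearly parameterized bandits. \emph{Mathematics of Operations Research}.
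\item M. Simchowitz, D.~J. Foster (2020). Naive exploration is optimal for online LQR. \emph{ICML}.
\item A. Stirn, T. Jebara (2018). Thompson sampling for noncompliant bandits. arXiv:1812.00856.
\item H. Teicher (1963). Identifiability of finite mixtures. \emph{Annals of Mathematical Statistics}.
\item Y. Wu, P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics}. arXiv:1807.07237.
\end{list}}

\appendix

\section{Proofs of Theorems~\ref{th:general} and~\ref{th:location}: Analysis of the strategy of Box~B}\label{app:ub}

\subsection{Proof of Theorem~\ref{th:general}}

Steps 1 to 3 concern one stage, conditionally on its having started.

\paragraph{Step 1: Elimination.}
Given the past, the vertices $q_1,q_2,\dots$ played in phase $k$ are fixed. Work in the span of $V$ and let
\[
\Sigma=\sum_iq_iq_i^\top\succeq40KL4^k\,\Sigma_\pi,\qquad Z=\Sigma^{-1/2}\sum_iq_i\bigl(Y_i-\ip{q_i}\mu\bigr).
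\]
For each unit vector $u$, the variable $\ip uZ$ is centered and $5/4$--sub-Gaussian. The unit sphere has a $1/2$--net with at most $5^K$ points, and $\|Z\|\le2\max_u\ip uZ$ over this net. Hence
\[
\P\bigl(\|Z\|^2>40L\bigr)\le5^Ke^{-4L}\le e^{-2L}.
\]
When $\|Z\|^2\le40L$, every $q\in V$ satisfies $|\ip q{\widehat\mu-\mu}|=|\ip{\Sigma^{-1/2}q}Z|\le2^{-k}$.

At most $L$ phases can be completed in $H$ rounds. So the event $F$ that this accuracy fails in some completed phase has probability at most $Le^{-2L}\le1/H$.

Outside $F$, the vertex $p^\star$ is never removed, and the survivors of phase $k$ have gaps at most $2^{2-k}$. The vertices played in phase $k$ thus have gaps at most $2^{3-k}$, and this phase starts only if $2^k\le8/\Delta$. It lasts at most $40KL4^k+K^2\le80KL4^k$ rounds. Summing over $k$, outside $F$, elimination incurs a regret of at most $CKL/\Delta$ and uses fewer than $7000KL/\Delta^2$ rounds.

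\paragraph{Step 2: Monitoring.}
Call a block \emph{atypical} if $W(\widehat G,p\cdot\nu)>n^{-1/4}$. The distribution function $\Phi$ of $p\cdot\nu$ satisfies $\max\{\Phi(-u),1-\Phi(1+u)\}\le e^{-u^2/2}$ for $u\ge0$. Therefore
\[
\E\,W(\widehat G,p\cdot\nu)\le n^{-1/2}\int\sqrt{\Phi(1-\Phi)}\le n^{-1/2}\bigl(1/2+2\sqrt\pi\bigr)\le5n^{-1/2}.
\]
By Markov's inequality, a block is atypical with probability at most $5n^{-1/4}$, given the past. Since $H\ge2^{64}$, these bounds sum to less than $1/16$ over all blocks.

If $p\ne p^\star$, then $\nu$ itself appears in the infimum defining $\operatorname{sep}(p,\widehat G)$, so the stage continues only after an atypical block. Monitoring then lasts at most $\sum_{i\ge0}2^iH\,16^{-i}\le2H$ rounds in expectation. This case occurs only on $F$, and monitoring $p^\star$ incurs no regret. The expected regret of the whole stage is thus at most
\begin{equation}\label{eq:stage}
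CKL/\Delta+3H\,\P(F)\le C'KL/\Delta .
\end{equation}

\paragraph{Step 3: Late stages are unlikely to end.}
Suppose that $\rho>0$. There is $L^\star=C\ln(K/(\Delta\rho))$ such that $L\ge L^\star$ implies both $H>7000KL/\Delta^2$ and $2H^{-1/4}<\rho$. For such an $L$, outside $F$, elimination finishes with $p=p^\star$. Each block that is not atypical then satisfies $\operatorname{sep}(p^\star,\widehat G)\ge\rho-n^{-1/4}>n^{-1/4}$, by the triangle inequality. So the stage ends with probability at most $1/H+1/16\le1/8$.

\paragraph{Step 4: Summing over stages.}
By~\eqref{eq:stage},
\[
R_T\le\frac{CK}\Delta\sum_{j\ge1}L_j\,\P(\text{stage $j$ starts by round $T$}).
\]
The $L_j$ double, whereas beyond $L^\star$ the probability of starting is divided by at least $8$ at each stage. So the sum is at most $C(K+L^\star)$. Also, a stage that ends has lasted at least $H$ rounds, so stage $j+1$ starts by round $T$ only if $2^{L_j}\le T$. Whatever $\rho$, the sum is thus at most $C(K+\ln T)$. \qed

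\subsection{Proof of Theorem~\ref{th:location}}

We use the notation~\eqref{eq:moments}. For a polynomial $Q$, let $\|Q\|_1$ be the sum of the moduli of its coefficients. For $x,y\in[0,1]$, for $v,v'\in[0,1]^K$, and for $\deg Q<2K$,
\begin{equation}\label{eq:poly}
|z(x)-z(y)|\ge\frac{|x-y|}{4K},\qquad
\Bigl|\sum_ap_a\bigl(Q(z(v_a))-Q(z(v'_a))\bigr)\Bigr|\le\|Q\|_1\max_{j<2K}|m_j(p,v)-m_j(p,v')|.
\end{equation}

\begin{lemma}\label{lem:interp}
Let $\nu,\nu'$ be problems in a location model, with means $\mu,\mu'$. Suppose that
$\bigl|p(\{a:\mu_a>x\})-p(\{a:\mu'_a>x\})\bigr|\ge\eta>0$ for all $x$ in an interval of length $\gamma>0$. Then
\[
W(p\cdot\nu,\,p\cdot\nu')\ge\frac\eta2\Bigl(\frac\gamma{32K^2}\Bigr)^{2K}.
\]
\end{lemma}

\begin{proof}
Let $x_1<\dots<x_l$, with $l\le2K$, be the values taken by $\mu$ and $\mu'$. The difference of masses is constant on each $[x_k,x_{k+1})$ and vanishes outside $[x_1,x_l)$. So it has modulus at least $\eta$ on some $[x_k,x_{k+1})$ of length at least $\gamma/(2K)$.

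Let $z_i=z(x_i)$, and let $Q$ be the polynomial of degree less than $l$ with $Q(z_i)=0$ for $i\le k$ and $Q(z_i)=1$ for $i>k$. For $i<j$, consider the divided difference
\[
Q[z_i,\dots,z_j]=\frac{Q[z_{i+1},\dots,z_j]-Q[z_i,\dots,z_{j-1}]}{z_j-z_i}.
\]
It vanishes unless $i\le k<j$, in which case $|z_j-z_i|\ge b:=\gamma/(8K^2)$. By induction, its modulus is at most $(2/b)^{j-i}$. Newton's formula $Q(X)=\sum_{j\le l}Q[z_1,\dots,z_j]\prod_{i<j}(X-z_i)$ gives
\[
\|Q\|_1\le\sum_{j\le l}(4/b)^{j-1}\le(4/b)^{2K}.
\]
Finally, $y\mapsto z(y)^j/\varphi(j/(2K))$ is $2$--Lipschitz, so $|m_j(p,\mu)-m_j(p,\mu')|\le2W(p\cdot\nu,p\cdot\nu')$. By~\eqref{eq:poly}, we get $\eta\le2(4/b)^{2K}W(p\cdot\nu,p\cdot\nu')$.
\end{proof}

If $p^\star\notin\Opt(\nu')$, some vertex $q$ satisfies $\ip{q-p^\star}{\mu'-\mu}>\Delta$. Hence $|\mu'_a-\mu_a|>\Delta/2$ for some $a$. For $x$ strictly between $\mu_a$ and $\mu'_a$, the two sets in Lemma~\ref{lem:interp} are distinct, so their masses under $p^\star$ differ by at least $\eta$. Thus $\rho\ge(\eta/2)(\Delta/(64K^2))^{2K}$, and Theorem~\ref{th:general} gives the result. \qed

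\section{Proof of Theorem~\ref{th:lb}: Lower bound for polytopes}\label{app:lb}

\subsection{Two standard tools}

The Bretagnolle--Huber inequality states that $\P(E)+\P'(E^c)\ge\frac12e^{-\KL(\P,\P')}$ for every event $E$ (Lattimore and Szepesv\'ari, 2020, Theorem~14.2).

As in Appendix~B.2 of Hadiji et al.\ (2024), we may restrict attention to strategies that play vertices. Indeed, one may replace $p_t$ by a random vertex with expectation $p_t$ and hand only the payoff back to the original strategy. The new strategy is blind and has the same regret.

Let $N_q$ be the number of plays of the vertex $q$ up to round $T$. Let $\nu$ have a unique optimal distribution $p^\star$ and gap $\Delta$, and let $p^\star$ be suboptimal by $\Delta'>0$ under $\nu'$. The chain rule for the laws of the observed history, together with the event $E=\{N_{p^\star}\le T/2\}$, gives
\begin{equation}\label{eq:BH}
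R_T(\nu)+R_T(\nu')\ge\frac T4\min\{\Delta,\Delta'\}\,\exp\Bigl(-\sum_q\E_\nu[N_q]\,\KL(q\cdot\nu,\,q\cdot\nu')\Bigr).
\end{equation}

\begin{lemma}[see Wu and Yang, 2020]\label{lem:hermite}
In the Gaussian model, with $x_0=\ip p{\mu'}$,
\[
\KL(p\cdot\nu,\,p\cdot\nu')\le2\sum_{k\ge1}\frac1{k!}\Bigl(\sum_ap_a\bigl[(\mu'_a-x_0)^k-(\mu_a-x_0)^k\bigr]\Bigr)^2.
\]
\end{lemma}

\begin{proof}
Translate so that $x_0=0$; all means then lie in $[-1,1]$. The density of $p\cdot\nu$ with respect to $\mathcal N(0,1)$ is
\[
f(y)=\sum_ap_ae^{\mu_ay-\mu_a^2/2}=\sum_{k\ge0}\frac{\mathrm{He}_k(y)}{k!}\sum_ap_a\mu_a^k,
\]
where the Hermite polynomials $\mathrm{He}_k$ are orthogonal in $L^2(\mathcal N(0,1))$, with squared norms $k!$. The density $\tilde f$ of $p\cdot\nu'$ has the same form, and $\tilde f\ge e^{-1/2}\ge1/2$ by Jensen's inequality. Thus $\KL\le\chi^2\le2\int(f-\tilde f)^2\,\mathrm d\mathcal N(0,1)$, which is the stated sum.
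\end{proof}

\subsection{The construction}

\paragraph{Step 1: The polytope.}
Let $N$ be the power of two in $(K/8,K/4]$, and let $J=N-2\ge K/16$. The nonconstant rows of Sylvester's Hadamard matrix are vectors $h_0,\dots,h_J\in\{\pm1\}^N$, orthogonal to each other and to the constants. We split the arms into
\begin{itemize}
\item $2N$ \emph{main} arms, indexed by $(\sigma,x)\in\{\pm1\}\times[N]$;
\item $m=\lfloor K/2\rfloor$ \emph{correcting} arms, indexed by $k\in[m]$;
\item the remaining, \emph{idle}, arms.
\end{itemize}
The distributions $q^0,\dots,q^J$ give mass $1/K$ to each correcting or idle arm, and
\[
q^0_{(\sigma,x)}=\frac{1+\sigma/2}K,\qquad q^i_{(\sigma,x)}=\frac{1+h_i(x)/2}K\quad(1\le i\le J).
\]
Let $w$ be a distribution with components $2^{a-1}/(2^K-1)$, $a\in[K]$, assigned to the arms in any order. Set
\[
\theta=2^K\eta\le\frac1{8K},\qquad p^i=(1-\theta)q^i+\theta w,\qquad\cP=\operatorname{conv}\{p^0,\dots,p^J\}.
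\]
The components of $p^i$ lie in $[1/(3K),2/K]$. To see that $p^i$ is $\eta$--dissociated, take $A\ne B$ and note that $q^i(A)-q^i(B)$ is a multiple of $1/(2K)$. If it is nonzero, then $|p^i(A)-p^i(B)|\ge(1-\theta)/(2K)-\theta\ge1/(4K)\ge\eta$. If it is zero, then $|p^i(A)-p^i(B)|=\theta|w(A)-w(B)|\ge\eta$.

\paragraph{Step 2: The problems.}
For $0\le j\le J$, let $u^j\in[-3,3]^K$ equal $\sigma+2h_j(x)$ on the main arms, $b_k=k/m$ on the correcting arms, and $0$ on the idle arms. Let $\nu^j$ be the Gaussian problem with means
\[
\mu^j=\tfrac12\one+\varepsilon(u^j+d^j),\qquad\varepsilon=\frac{K\Delta}{(1-\theta)N}\le9\Delta.
\]
Here $d^0=0$, and for $j\ge1$ the vector $d^j$ will be chosen in Step~3. It is supported on the correcting arms and satisfies $\|d^j\|_\infty\le\delta:=\sqrt\eta$. In particular, $u^j+d^j\in[-3,3]^K$ and $\mu^j\in[0,1]^K$.

The $p^i$ differ only on the main arms. By orthogonality, up to a term that does not depend on $i$,
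\[
\ip{p^i}{\mu^j}=\begin{cases}\Delta&\text{if }i=0,\\2\Delta&\text{if }i=j\ge1,\\0&\text{otherwise.}\end{cases}
\]
So $p^j$ is the unique optimal distribution of $\nu^j$, hence a vertex, and the gap of $\nu^j$ is $\Delta$.

\paragraph{Step 3 (core step): Matching $m$ moments at all vertices but one.}
Fix $j\ge1$ and $i\ne j$. Under $q^i$, conditionally on the arm being a main arm, $\sigma$ and $x$ are independent, and both $h_0(x)$ and $h_j(x)$ are uniform signs. Hence $\sum_aq^i_af(u^j_a)=\sum_aq^i_af(u^0_a)$ for every function $f$. For $d$ supported on the correcting arms, it follows that
\begin{align*}
\sum_ap^i_a\bigl[f(u^j_a+d_a)-f(u^0_a)\bigr]
&=\theta\sum_aw_a\bigl[f(u^j_a)-f(u^0_a)\bigr]+\sum_{k\le m}\omega_k\bigl[f(b_k+d_k)-f(b_k)\bigr]\\
&=:\Lambda_d(f),
\end{align*}
where $\omega_k=(1-\theta)/K+\theta w_k\ge1/(2K)$ and $\sum_k\omega_k\le1$. The functional $\Lambda_d$ does not depend on $i$. We now find $d\in[-\delta,\delta]^m$ such that $\Lambda_d$ vanishes on all polynomials of degree at most $m$.

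Let $f_k$ be the polynomial with $f_k(0)=0$ whose derivative is the $k$--th Lagrange polynomial of the nodes $b_1,\dots,b_m$. Together with the constants, which $\Lambda_d$ annihilates, $f_1,\dots,f_m$ span the polynomials of degree at most $m$. For complex $y$ with $|y|\le4$,
\[
|f_k'(y)|\le\frac{(5m)^{m-1}}{(k-1)!\,(m-k)!}\le\frac{(10m)^{m-1}}{(m-1)!}\le B:=28^m.
\]
On $[-3,3]$ we deduce that $|f_k|\le3B$ and, by Cauchy's estimate, that $|f_k''|\le B$. Taylor's formula then gives, on $[-\delta,\delta]^m$,
\[
\Lambda_d(f_k)=\omega_kd_k+E_k(d),\qquad|E_k(d)|\le6\theta B+B\delta^2/2,
\]
with $E_k$ continuous. Since $\sqrt\eta\le e^{-5K}$,
\[
|E_k(d)|/\omega_k\le13K\,2^K28^{K/2}\,\eta\le\sqrt\eta=\delta.
\]
The continuous map $d\mapsto(-E_k(d)/\omega_k)_{k\le m}$ thus sends $[-\delta,\delta]^m$ to itself. By Brouwer's theorem it has a fixed point, which we take as $d^j$. Then $\Lambda_{d^j}(f_k)=0$ for all $k$, as required.

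\paragraph{Step 4: Divergences.}
Let $y_0\in[-3,3]$ and $f(y)=(y-y_0)^k$. Then $\Lambda_{d^j}(f)=0$ if $k\le m$. For all $k$, as $2\theta\le\delta$,
\[
|\Lambda_{d^j}(f)|\le2\theta\,6^k+\delta k\,6^{k-1}\le\delta\,12^k.
\]
We apply Lemma~\ref{lem:hermite}, and use $12\varepsilon\le108\Delta\le1$, $m+1\ge K/2$ and $\Delta\le10^{-6}$. For $i\ne j$,
\begin{equation}\label{eq:small}
\KL(p^i\cdot\nu^0,\,p^i\cdot\nu^j)\le2\eta\sum_{k>m}\frac{(12\varepsilon)^{2k}}{k!}
\le2e\,\eta\Bigl(\frac{e\,(108\Delta)^2}{m+1}\Bigr)^{m+1}\le\eta\Bigl(\frac\Delta K\Bigr)^{K/2}=:\kappa.
\end{equation}
At the remaining vertex, the joint convexity of $\KL$ and $\|\mu^j-\mu^0\|_\infty\le4\varepsilon$ give
\begin{equation}\label{eq:large}
\KL(p^j\cdot\nu^0,\,p^j\cdot\nu^j)\le8\varepsilon^2\le648\Delta^2.
\end{equation}

\paragraph{Step 5: Change of measure.}
Let $T'=\min\{T,\lfloor1/\kappa\rfloor\}$, so that $T'\ge(K/\Delta)^4$. Let $R=\max_{0\le j\le J}R_{T'}(\nu^j)$ and $y=\Delta R/J$. Counting plays up to round $T'$, we have $\Delta\sum_{j\ge1}\E_{\nu^0}[N_{p^j}]\le R$. Some $j\ge1$ therefore satisfies $\E_{\nu^0}[N_{p^j}]\le y/\Delta^2$. For this $j$, inequalities \eqref{eq:BH}, \eqref{eq:small} and~\eqref{eq:large} give
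\[
2R\ge\frac{\Delta T'}4\,e^{-1-648y},\qquad\text{hence}\qquad
e^{649y}\ge y\,e^{648y}\ge\frac{\Delta^2T'}{8eJ}\ge\Bigl(\frac\Delta K\Bigr)^2T'\ge\sqrt{T'}.
\]
Thus $R\ge J\ln T'/(1298\Delta)$. The regret is nondecreasing in the horizon, $J\ge K/16$, and
$\ln\lfloor1/\kappa\rfloor\ge\frac14\bigl(K\ln(K/\Delta)+\ln(1/\eta)\bigr)$. The theorem follows. \qed

\section{Proofs of Proposition~\ref{prop:twins} and Corollary~\ref{cor}}\label{app:char}

We use Teicher's (1963) theorem: a finite mixture of univariate Gaussian laws determines the total weight given to each of these laws.

\begin{proof}[Proof of Proposition~\ref{prop:twins}]
(a) By Theorem~\ref{th:general}, it suffices to show that $\rho>0$. Otherwise, there are problems $\nu^{(n)}$ for which $p^\star$ is suboptimal and $p^\star\cdot\nu^{(n)}\to p^\star\cdot\nu$. Along a subsequence, $\nu^{(n)}$ converges to some $\nu'\in\cD^K$, and the same vertex $q$ beats $p^\star$. Then $\nu'$ is a twin with $\ip q{\mu'}\ge\ip{p^\star}{\mu'}$, a contradiction.

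(b) Let $D=\max_a\KL(\nu_a,\nu'_a)\in(0,\infty)$. In~\eqref{eq:BH}, the term $q=p^\star$ vanishes, and by convexity the other terms sum to at most $DR_T(\nu)/\Delta$. For a UFC strategy, the left-hand side is $o(T^\alpha)$ for all $\alpha>0$. Hence $\liminf R_T(\nu)/\ln T\ge\Delta/D$.

For the last claim, almost every $\mu$ has distinct components and a unique optimal distribution $p^\star$. Let $I$ be the support of $p^\star$. By Teicher's theorem, any twin is given on $I$ by a permutation $\tau$ of the components of $\mu$, and its components outside $I$ are unconstrained. The minimum of $\ip{p^\star-q}{\mu'}$ over twins $\mu'$ and vertices $q\ne p^\star$ is therefore attained, and has the form
\[
\sum_{a\in I}(p^\star_a-q_a)\,\mu_{\tau(a)}-\sum_{a\notin I}q_a.
\]
As $p^\star,q,\tau$ vary, these are finitely many affine functions of $\mu$, none identically zero. So for almost every $\mu$ the minimum is either positive, which is case (a), or negative, which is case (b).
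\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) The model is compact. For a twin $\nu'$ and any Gaussian law $G$, the sets $\{a:\nu_a=G\}$ and $\{a:\nu'_a=G\}$ have the same mass under $p^\star$, so they are equal. The only twin is thus $\nu$, and (a) applies.

(ii) Say that arm~1 is the best arm. Then $p^\star=(h,\ell,\dots,\ell)$, where $h=1-(K-1)\ell>\ell$. The equality $h=j\ell$ holds for some $j\in\{0,\dots,K-1\}$ exactly when $1/\ell\in\{K+1,\dots,2K-2\}$.

Suppose that it holds for no such $j$. We have $\{a:\mu_a>x\}=\{1\}$ for all $x$ in an interval of length at least $\Delta$. If $p^\star\notin\Opt(\nu')$, then some arm beats arm~1 under $\mu'$, so $\{a:\mu'_a>x\}\ne\{1\}$. The mass of this set is either at least $h+\ell$ or of the form $j\ell$ with $j\le K-1$. Lemma~\ref{lem:interp} applies with $\eta=\min\{\ell,\min_j|h-j\ell|\}>0$, so $\rho>0$.

If $h=j\ell$, then the indicator vector of $\{2,\dots,j+1\}$ is a twin of $(1,0,\dots,0)$ for which $p^\star$ is suboptimal, and (b) applies.

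(iii) Take a vertex $q\ne p^\star$. As $q$ and $p^\star$ are linearly independent, some $v$ satisfies $\ip{p^\star}v=0<\ip qv$. For small $\tau>0$, the vector $\mu'=\ip{p^\star}\mu\one+\tau v$ lies in $(0,1)^K$. It is a twin, because a mixture of Bernoulli laws is determined by its mean. Since $q$ beats $p^\star$ under $\mu'$, (b) applies.
\end{proof}

\section{Proof of Theorem~\ref{th:ballub}: Upper bound for balls}\label{app:ballub}

For a nonconstant $\mu$, any $p\in\cP_r$ and any $v\in\mathbb R^K$,
\begin{equation}\label{eq:geom}
\ip{p_\star(\mu)-p}\mu\ge\frac s{2r}\|p-p_\star(\mu)\|^2,\qquad
\ip{p_\star(\mu)-p_\star(v)}\mu\le\frac{2r}s\|v-\mu\|^2.
\end{equation}
Indeed, write $p=\one/K+ry$ and $u=\Pi\mu/s$. The gap of $p$ is $rs(1-\ip uy)\ge rs\|u-y\|^2/2$, with equality if $\|y\|=1$. For $y=\Pi v/\|\Pi v\|$, we have $\|u-y\|\le2\|v-\mu\|/s$. If $v$ is constant, the gap is $rs$ and $\|v-\mu\|\ge s$.

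\paragraph{Step 1: Favorable events.}
In epoch $k$, let $\epsilon_k=\max_{j<2K}|\widehat m_j-m_j(p,\mu)|$ and $\mathcal E_k=\{\epsilon_k\le n^{-1/4}/2\}$. Given the past, each $\widehat m_j$ averages $n$ independent variables with mean $m_j(p,\mu)$ and modulus at most $2$. A variance bound and Hoeffding's inequality give
\[
\E\,\epsilon_k^2\le8K/n,\qquad\P(\mathcal E_k^c)\le8Ke^{-c\sqrt n}.
\]
We may view the successive payoffs of each probe as an i.i.d.\ sequence drawn in advance. Let $\mathcal F_k$ be the event that, for every probe and every integer $M$ with $320k/(rg)^2\le M\le k^2$, the average of its first $M$ payoffs is at distance less than $rg/8$ from its mean. These payoffs are $5/4$--sub-Gaussian, so $\P(\mathcal F_k^c)\le2Kk^2e^{-2k}$.

\paragraph{Step 2: The set of values.}
Work on $\mathcal E_k$, and let $\delta=\max_{j<2K}|m_j(p,\widehat v)-m_j(p,\mu)|$. Comparing the objective at $\widehat v$ and at $\mu$ gives
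\begin{equation}\label{eq:pen}
\#\widehat v\le\#\mu,\qquad\delta\le2\epsilon_k+(\#\mu-\#\widehat v)\,n^{-1/4}\le Kn^{-1/4}.
\end{equation}
Let $S_\mu$ be the set of components of $\mu$, fix $x\in S_\mu$, and consider
\[
Q(X)=\prod_{y\in S}\bigl(X-z(y)\bigr)\prod_{x'\in S_\mu\setminus\{x\}}\bigl(X-z(x')\bigr).
\]
This polynomial has degree less than $2K$, and $\|Q\|_1\le2^{2K}$. It vanishes at every $z(\widehat v_a)$, and at every $z(\mu_a)$ with $\mu_a\ne x$. So~\eqref{eq:poly} gives $p_{\min}|Q(z(x))|\le2^{2K}\delta$, and then
\begin{equation}\label{eq:prod}
\prod_{y\in S}|x-y|\le\frac{(8K)^{2K}}{g^Kp_{\min}}\,\delta.
\end{equation}
By~\eqref{eq:pen}, the right-hand side is less than $(g/4)^K$ for all $k$ beyond a deterministic $k_0$. Each $x\in S_\mu$ then has some $y(x)\in S$ at distance less than $g/4$. The map $x\mapsto y(x)$ is injective, hence bijective by~\eqref{eq:pen}. It follows that $\#\widehat v=\#\mu$, that $\delta\le2\epsilon_k$, and that $g/2\le\widehat g\le3g/2$. The factors of~\eqref{eq:prod} other than $|x-y(x)|$ are at least $g/2$, so
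\[
|x-y(x)|\le\Gamma\epsilon_k,\qquad\text{where }\Gamma=2(12K/g)^{2K}/p_{\min}.
\]

\paragraph{Step 3: The assignment.}
After increasing $k_0$, we have $320k/(rg)^2\le M_k\le\lceil2880k/(rg)^2\rceil\le k^2$ on $\mathcal E_k$, for all $k\ge k_0$. The mean payoff of probe $\pi^a$ is $r\mu_a+\frac{1-r}K\sum_b\mu_b$. So on $\mathcal E_k\cap\mathcal F_k$ we have $|\widetilde\mu_a-\mu_a|<g/4$. The point $y(\mu_a)$ is then at distance less than $g/2$ from $\widetilde\mu_a$, while the other points of $S$ are at distance more than $g/2$. Hence $\widehat\mu_{k,a}=y(\mu_a)$, and $\|\widehat\mu_k-\mu\|^2\le K\Gamma^2\epsilon_k^2$.

\paragraph{Step 4: Summing over epochs.}
All gaps are at most $1$. By~\eqref{eq:geom}, for $k\ge k_0$, the first $2^{k+1}$ rounds of epoch $k+1$ have an expected regret of at most
\[
2^{k+1}\Bigl(\frac{2r}sK\Gamma^2\,\frac{8K}{2^k}+\P(\mathcal E_k^c)+\P(\mathcal F_k^c)\Bigr)
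=\frac{32rK^2\Gamma^2}s+2^{k+1}\bigl(\P(\mathcal E_k^c)+\P(\mathcal F_k^c)\bigr).
\]
The last term is summable in $k$. The number of probes played up to epoch $k$ is $K\max_{l\le k}M_l$. Its expectation is at most
\[
K\lceil2880k/(rg)^2\rceil+Kk_0^2+K\sum_{l\ge1}l^2\,\P(\mathcal E_l^c),
\]
and the series converges. At most $1+\log_2T$ epochs start by round $T$. Therefore
\[
\limsup_{T\to\infty}\frac{R_T}{\ln T}\le\frac1{\ln2}\Bigl(\frac{32rK^2\Gamma^2}s+\frac{2880K}{(rg)^2}\Bigr),
\]
and $s\ge g/\sqrt2$ gives the stated form. \qed

\section{Proof of Theorem~\ref{th:balllb}: Lower bounds for balls}\label{app:balllb}

Let $\lambda=1/(K-4)!$ and $D_t(\mu)=\E_\mu\|p_t-p_\star(\mu)\|^2$. By~\eqref{eq:geom} with $r=1/(2K)$,
\begin{equation}\label{eq:RD}
R_T(\mu)\ge Ks\sum_{t\le T}D_t(\mu).
\end{equation}

\paragraph{Step 1: A direction that the optimal distribution barely reveals.}
For a nonconstant $\mu\in(0,1)^K$, say that a unit vector $v$ is \emph{hidden at $\mu$} if its distance to $\operatorname{span}(\one,\mu)$ exceeds $1/2$ and
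\[
\max_{0\le i\le K-4}\ \max_{x_0\in[0,1]}\ \Bigl|\sum_ap_{\star,a}(\mu)\,v_a(\mu_a-x_0)^i\Bigr|<\sqrt\lambda.
\]
Such a vector exists: take a unit solution of the $K-1$ linear equations
\begin{equation}\label{eq:v}
\ip v\one=\ip v\mu=0,\qquad\sum_ap_{\star,a}(\mu)\,v_a\mu_a^i=0\quad(0\le i\le K-4).
\end{equation}
By continuity, the set of the $\mu$ at which a given $v$ is hidden is open.

\paragraph{Step 2: A two-point inequality.}
Let $v$ be hidden at $\mu$, and let $\mu'=\mu+\tau v\in[0,1]^K$ with $\tau>0$. Note that $\mu'$ is nonconstant. For $p\in\cP_r$, $x_0\in[0,1]$ and $k\ge1$, Taylor's formula and the Cauchy--Schwarz inequality give
\begin{align*}
\Bigl|\sum_ap_a\bigl[(\mu'_a-x_0)^k-(\mu_a-x_0)^k\bigr]\Bigr|
&\le k\tau\Bigl|\sum_ap_av_a(\mu_a-x_0)^{k-1}\Bigr|+k^2\tau^2\\
&\le k\tau\Bigl(\|p-p_\star(\mu)\|+\sqrt\lambda+1_{\{k\ge K-2\}}\Bigr)+k^2\tau^2.
\end{align*}
We have $\sum_kk^4/k!<\infty$ and $\sum_{k\ge K-2}k^2/k!\le\sum_{k\ge K-2}2/(k-2)!\le2e\lambda$. Lemma~\ref{lem:hermite} thus yields
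\[
\KL(p\cdot\nu,\,p\cdot\nu')\le C_0\tau^2\bigl(\lambda+\tau^2+\|p-p_\star(\mu)\|^2\bigr),
\]
with $C_0$ universal. Next, project orthogonally to $\operatorname{span}(\one,\mu)$ and use $\|\Pi\mu'\|\le\sqrt K/2$:
\[
\|p_\star(\mu')-p_\star(\mu)\|\ge\frac{r\tau}{2\|\Pi\mu'\|}\ge\frac\tau{2K^{3/2}}.
\]
Apply the chain rule, and the Bretagnolle--Huber inequality to the event $\{\|p_t-p_\star(\mu)\|\ge\tau/(4K^{3/2})\}$. We obtain
\begin{equation}\label{eq:two}
D_t(\mu)+D_t(\mu')\ge\frac{\tau^2}{32K^3}\exp\Bigl(-C_0\tau^2\Bigl(t\lambda+t\tau^2+\sum_{t'<t}D_{t'}(\mu)\Bigr)\Bigr).
\end{equation}

\paragraph{Step 3: Proof of (a).}
Take $v$ as in~\eqref{eq:v} and $\tau=T^{-1/4}/4$. Then $\mu'\in[0,1]^K$ and $\|\Pi\mu'\|\ge s$. If $\sum_{t\le T}D_t(\mu)\ge\sqrt T$, the claim follows from~\eqref{eq:RD}. Otherwise, since $\lambda\sqrt T\le1$, the exponential in~\eqref{eq:two} is at least $e^{-C_0}$ for all $t\le T$. Summing gives $\sum_{t\le T}(D_t(\mu)+D_t(\mu'))\ge c\sqrt T/K^3$. We conclude by applying~\eqref{eq:RD} to $\mu$ and to $\mu'$.

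\paragraph{Step 4: Proof of (b).}
Let $\beta=e^{-2C_0}/(128K^3\lambda)$. By~\eqref{eq:RD}, it suffices to show that the set of the nonconstant $\mu\in(0,1)^K$ with $\limsup_T\sum_{t\le T}D_t(\mu)/\ln T<\beta$ has Lebesgue measure zero.

Suppose that it does not. Countably many of the open sets of Step~1 cover it. So there exist a unit vector $v$, an integer $T_0$ and a set $A$ of measure $|A|>0$ such that, for every $\mu\in A$, the vector $v$ is hidden at $\mu$ and
\begin{equation}\label{eq:A}
\forall T\ge T_0,\qquad\sum_{t\le T}D_t(\mu)\le\beta\ln T.
\end{equation}
Let $\tau_t=(\lambda t)^{-1/2}$ and $A_t=A\cap(A-\tau_tv)$. By continuity of translations in $L^1$, we have $|A_t|\to|A|$. For $t$ large enough, \eqref{eq:A} shows that the exponential in~\eqref{eq:two}, with $\tau=\tau_t$, is at least $e^{-2C_0}$ for all $\mu\in A_t$. Both $A_t$ and $A_t+\tau_tv$ are subsets of $A$, so
\[
2\int_AD_t(\mu)\,\mathrm d\mu\ge\int_{A_t}\bigl(D_t(\mu)+D_t(\mu+\tau_tv)\bigr)\,\mathrm d\mu\ge\frac{4\beta}t\,|A_t|.
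\]
Summing over $t$ gives $\int_A\sum_{t\le T}D_t(\mu)\,\mathrm d\mu\ge(2-o(1))\,\beta|A|\ln T$, which contradicts~\eqref{eq:A}. \qed

\end{document}
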